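\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Xs}{\mathcal X_\star}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\alg}[1]{\textsf{#1}}

\title{\bfseries An Accelerated Short-Step Variant of BroxGD\\ with Optimal Complexity for Exact and Inexact Local Oracles}
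\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Broximal Gradient Descent (\alg{BroxGD}) minimizes a function $f$ over a closed convex set $\X$ by solving linear problems over the intersection of $\X$ with a Euclidean ball. For convex $f$ with smoothness constant $L$ and quadratic-growth constant $\alpha\le L$, \citet{KR} reach error $\varepsilon$ with $O(\kappa\log(1/\varepsilon))$ exact local solves, where $\kappa=L/\alpha$. They leave inexact solves open. We determine the complexity of both cases. If each solve achieves a $1/\rho$ fraction of the best local linear decrease, then the number of solves needed to reduce the error from $\Delta_0$ to $\varepsilon$ is
\[
 \Theta\!\left(\rho^2\sqrt{\kappa}\,\log\frac{\Delta_0}{\varepsilon}\right)
\]
in high dimension, provided that $\rho^2\sqrt\kappa\ge2$ and $\varepsilon\le\Delta_0/4$. The method attaining this bound evaluates only $O(\sqrt\kappa\log(\Delta_0/\varepsilon))$ gradients, whatever the value of $\rho$. It uses no projections or function values and is not given $\alpha$ or $\varepsilon$. A badly scaled initial radius costs an additive logarithm. The lower bound holds for randomized algorithms that know $f$ completely and have the stronger expanded oracle of \citet{GH}.
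\end{abstract}

\tableofcontents

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\X}f(x),
\end{equation}
with $\X\subseteq\R^d$ a nonempty closed convex set and $f$ a smooth convex function that grows quadratically away from its minimizers. Let $\kappa$ be the ratio of the smoothness constant to the growth constant. If projections onto $\X$ are available, restarted accelerated methods need $O(\sqrt\kappa\log(1/\varepsilon))$ of them \citep{NNG}.

Broximal Gradient Descent \citep{RGL} accesses $\X$ through a different subproblem, which goes back to \citet{FZ}. Given a vector $g$, a center $x\in\X$ and a radius $t>0$, it solves
\begin{equation}\label{eq:local}
 \max_{y\in\X\cap\B(x,t)}\inner{g}{x-y},\qquad \B(x,t)=\{y:\|y-x\|\le t\}.
\end{equation}
\citet{KR} found a computable radius rule under which $O(\kappa\log(1/\varepsilon))$ exact solves suffice. Exact solves can be expensive, and cheaper substitutes may be very coarse. On a polytope, for instance, one global linear minimization solves \eqref{eq:local} up to a factor $\rho$ that grows with the dimension. With this oracle, \citet{GH} obtain the bound $O(\rho^2\kappa\log(1/\varepsilon))$ for a known strong-convexity constant.

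In that bound $\rho^2\kappa$ acts as a condition number, so one might hope that momentum replaces it by $\rho\sqrt\kappa$. On the other hand, another coarse substitute for projection, the weak proximal oracle, does not allow acceleration \citep{G26}. This leads to our question:
\begin{quote}
How many local linear solves of accuracy $\rho$ are necessary under quadratic growth, and can this number be attained without knowing the growth constant?
\end{quote}

\subsection{Contributions}
We show that the answer is $\rho^2\sqrt\kappa\log(1/\varepsilon)$, up to an absolute constant. Momentum takes the square root of $\kappa$, and no algorithm improves the factor $\rho^2$.
\begin{enumerate}
\item \textbf{An accelerated method for every oracle accuracy.} Theorem~\ref{thm:main} bounds all local calls by $O(\rho^2\sqrt\kappa\log(1/\varepsilon))$ and all gradient evaluations by $O(\sqrt\kappa\log(1/\varepsilon))$. For $\rho=1$ it improves $\kappa$ to $\sqrt\kappa$ in Theorem~3.1 of \citet{KR}, with the same assumptions and inputs. For $\rho>1$ it answers their question about inexact solves in the case of multiplicative error.
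\item \textbf{Adaptive radii and restarts.} Both are computed from distances between points generated by the method. The penalty for a small initial radius $t_0$ falls from order $1/t_0$ to order $\log(1/t_0)$. The iterates still converge to one solution (Corollary~\ref{cor:points}).
\item \textbf{A matching lower bound.} Theorem~\ref{thm:lower} shows that the factors $\rho^2$, $\sqrt\kappa$ and $\log(1/\varepsilon)$ must multiply. It covers randomized algorithms, makes no span assumption, and allows unlimited access to $f$.
\end{enumerate}

\subsection{Related work and oracle models}
Table~\ref{tab:comparison} lists the best previous bounds known to us for these oracles.

\begin{table}[ht]
\centering\small
\caption{Local oracle calls to reach error $\varepsilon$, for a fixed problem and initialization. SC is strong convexity and QG is quadratic growth.}\label{tab:comparison}
\begin{tabular}{@{}lllll@{}}
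\toprule
Source & Growth & Oracle & Inputs & Total calls\\
\midrule
\citet{RGL}, v1 & SC & exact & $L,\alpha,\|x_k-x_\star\|$ & $O(\kappa\log\frac1\varepsilon)$\\[2pt]
\citet{KR} & QG & exact & $L$ & $O(\kappa\log\frac1\varepsilon)$\\[2pt]
\citet{GH} & SC & expanded & $L,\alpha,\rho$, gap bound & $O(\rho^2\kappa\log\frac1\varepsilon)$\\
\midrule
Theorem~\ref{thm:main} & QG & approximate & $L,\rho$ & $O(\rho^2\sqrt\kappa\log\frac1\varepsilon)$\\[2pt]
Theorem~\ref{thm:lower} & SC & expanded & all of $f$, and $\rho$ & $\Omega(\rho^2\sqrt\kappa\log\frac1\varepsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Local linear oracles.}
\alg{BroxGD} has been extended to general norms \citep{RQ} and to composite objectives \citep{QR}. The strongly convex rates there also scale with $\kappa$. We take from \citet{KR} the use of clipped steps along the oracle segment and the principle that the radius should shrink by a bounded factor at a time. Multiplicative errors are a standard model for global linear oracles \citep{LJSP}.

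\paragraph{Acceleration with inexact projections.}
Our outer iteration modifies the accumulated-gradient scheme of \citet{N05} and \citet{Tseng}. Approximating the projections of an accelerated method by linear minimizations is the idea of conditional gradient sliding \citep{LZ}; see also \citet{G25}. The online algorithm of \citet{GH} already follows a moving projection with a local oracle. The standard error analysis \citep{SLB} requires increasing inner precision, which costs a logarithmic factor when the inner solver converges linearly. We avoid that factor by lengthening the primal step. Without constraints, slack of this kind is familiar from bounds on weighted sums of squared gradients \citep{SDJS}.

\paragraph{Unknown growth constants.}
\citet{FQ}, \citet{AKL} and \citet{JTZ} adapt to unknown growth when projections or proximal steps are available. Lengthening the restart period after a failed progress test comes from this literature. Our test uses displacements and radii.

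\paragraph{Lower bounds.}
The hard instance builds on the tridiagonal quadratic of \citet{N04}. To treat randomized algorithms we expose a random rotation gradually, as in matrix--vector lower bounds \citep{Chewi}; see \citet{DEM} and \citet{Shamir} for the corresponding bounds for linear systems. Those results count products with an unknown matrix. Here the objective is known and the feasible set is hidden. The new ingredient is a chain on which oracle error and conditioning compound.

\section{Algorithm and assumptions}\label{sec:algorithm}
The method has three layers. An inner routine follows a projection, an epoch adds momentum, and a restart rule selects the epoch length.

\subsection{Problem and oracle}
All norms are Euclidean. The assumptions on $f$ are those of \citet{KR}.

\begin{assumption}[Smoothness and quadratic growth]\label{ass:f}
The function $f$ is differentiable near $\X$ and convex on $\X$. It attains its minimum $f_\star$ over $\X$ on a nonempty set $\Xs$. For a known $L$ and an unknown $\alpha\in(0,L]$, all $x,y\in\X$ satisfy
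\begin{align}
 f(y)&\le f(x)+\inner{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|^2,\label{eq:smooth}\\
 f(x)-f_\star&\ge\tfrac\alpha2\dist(x,\Xs)^2.\label{eq:qg}
\end{align}
\end{assumption}
A growth constant larger than $L$ may be replaced by $L$. We write $\kappa=L/\alpha$.

\begin{assumption}[$\rho$-approximate local oracle]\label{ass:oracle}
For a known $\rho\ge1$, a query $(g,x,t)$ with $x\in\X$ and $t>0$ returns a point $v\in\X\cap\B(x,t)$ such that
\begin{equation}\label{eq:oracle}
 \inner{g}{x-v}\ge\frac1\rho\max_{y\in\X\cap\B(x,t)}\inner{g}{x-y}.
\end{equation}
The choice among valid answers is arbitrary and may depend on earlier queries.
\end{assumption}
The exact oracle is the case $\rho=1$. A \emph{$\rho$-expanded} oracle \citep{GH} returns $v\in\X\cap\B(x,\rho t)$ with $\inner{g}{x-v}$ at least the maximum in \eqref{eq:local}. Then $x+(v-x)/\rho$ is a valid $\rho$-approximate answer. We prove the upper bound for approximate oracles and the lower bound for expanded ones, so both bounds hold in both models.

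Taking $y=x$ in \eqref{eq:oracle} shows that $\inner{g}{x-v}\ge0$. Moving from $x$ toward any $y\in\X\setminus\{x\}$ within the ball gives
\begin{equation}\label{eq:scaling}
 \rho\inner{g}{x-v}\ge\min\left\{1,\frac{t}{\|y-x\|}\right\}\inner{g}{x-y}.
\end{equation}

\subsection{Choosing the step and the radius}
The routine $\alg{Track}(w,z,t)$ moves a feasible point $z$ toward $\Proj_\X(w)$. One step queries the oracle at $(z-w,z,t)$, receives $v$, and replaces $(z,t)$ by $(z^+,t^+)$, where
\begin{equation}\label{eq:track}
\begin{gathered}
 G=\inner{z-w}{z-v},\qquad z^+=z+\min\left\{1,\frac{G}{t^2}\right\}(v-z),\\
 t^+=\sqrt{t^2+\|z-w\|^2-\|z^+-w\|^2}.
\end{gathered}
\end{equation}
The step is \emph{short} if $G\le t^2$ and \emph{full} otherwise. The routine returns its current pair after
\[
 m=\lceil32\rho^2\rceil
\]
short steps. The radius update keeps $t^2+\|z-w\|^2$ constant, so the radius records the progress made.

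\subsection{Adding momentum}
Let $A_k=1+k(k+1)/2$. The routine $\alg{Epoch}(x,\tau,N)$ starts from $u_0=z_0=w_0=x$ and $r_0=\tau$. For $k=1,\dots,N$, it computes
\begin{equation}\label{eq:epoch}
\begin{aligned}
 y_k&=\frac{A_{k-1}u_{k-1}+kz_{k-1}}{A_k},&
 w_k&=w_{k-1}-\frac{k}{8L}\nabla f(y_k),\\
 (z_k,r_k)&=\alg{Track}\left(w_k,z_{k-1},\frac{r_{k-1}}2\right),\qquad&
 u_k&=y_k+\frac{2k}{A_k}(z_k-z_{k-1}).
\end{aligned}
\end{equation}
The usual accelerated scheme has $k$ in place of $2k$ in the last update. The longer step remains feasible, and its extra decrease pays for the inexact projections. The epoch returns
\begin{equation}\label{eq:return}
 x'=u_N,\qquad \tau'=\frac{r_N}4,\qquad S=\max_{0\le k\le N}\bigl(\|z_k-x\|+r_k\bigr).
\end{equation}
We call $S$ the \emph{reach} of the epoch.

\subsection{Updating the epoch length}
Long enough epochs halve the reach. Algorithm~\ref{alg:main} therefore doubles the length whenever two consecutive epochs of equal length fail to show this halving.

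\begin{algorithm}[ht]
\caption{Accelerated Short-Step Broximal Gradient Descent}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in\X$, $L$, $\rho$, and any $t_0>0$.
\For{$\tau=t_0,\ t_0/2,\ t_0/4,\dots$}\Comment{initialization}
 \State Query $(\nabla f(x_0),x_0,\tau)$, receive $v$, and set $G=\inner{\nabla f(x_0)}{x_0-v}$.
 \State If $G=0$, return $x_0$. If $G\ge L\tau^2$, set $\tau_0=\tau$ and leave the loop.
\EndFor
\State Set $N_0=1$.
\For{$j=0,1,\dots$}
 \State $(x_{j+1},\tau_{j+1},S_j)=\alg{Epoch}(x_j,\tau_j,N_j)$.
 \State If $j\ge1$, $N_j=N_{j-1}$ and $S_j>S_{j-1}/2$, set $N_{j+1}=2N_j$. Otherwise set $N_{j+1}=N_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $y_1=x_0$ in the first epoch, the gradient used for initialization is reused there.

\section{Convergence under quadratic growth}\label{sec:convergence}
For $x\in\X$, put
\[
 \Delta(x)=f(x)-f_\star,\qquad s(x)=\sqrt{2\Delta(x)/\alpha}\ \ge\ \dist(x,\Xs),
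\]
and abbreviate $\Delta_j=\Delta(x_j)$ and $s_j=s(x_j)$. The argument has three parts. The radius returned by \alg{Track} bounds its projection error. These errors are absorbed within an epoch. Finally, the reach is controlled by the error before the epoch and controls the error after it. The theorem comes first, followed by the supporting lemmas. All proofs are in Appendix~\ref{app:upper}.

\begin{theorem}[Total oracle complexity]\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:oracle} hold. If $x_0$ is optimal, Algorithm~\ref{alg:main} returns it after one call. Otherwise, for every $0<\varepsilon<\Delta_0$, it produces a feasible $x_j$ with $\Delta_j\le\varepsilon$ using at most
\begin{equation}\label{eq:gradients}
 J(\varepsilon)=200\sqrt\kappa\left(\log_2\frac{\Delta_0}{\varepsilon}+6\right)
\end{equation}
gradient evaluations, all at feasible points, and at most
\begin{equation}\label{eq:calls}
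 40\rho^2J(\varepsilon)+2\left|\log_2\frac{t_0}{s_0}\right|
\end{equation}
local oracle calls, initialization included.
\end{theorem}

For comparison, the bound of \citet[Theorem~3.1]{KR}, valid for $\rho=1$, is
\[
 \frac4{t_0}[s_0-2\kappa t_0]_++4\kappa\log\frac{\Delta_0}\varepsilon+\left[\log_2\frac{t_0\sqrt\alpha}{\sqrt{2\varepsilon}}\right]_++3,
\]
where $\log$ is the natural logarithm. The improvement is in the order of the bound. Our absolute constants are much larger and have not been optimized. Unlike their method, ours also makes several calls per gradient and need not decrease $f$ at every step.

\begin{corollary}[Point convergence]\label{cor:points}
If $x_0$ is not optimal, the epoch length is constant from some epoch $j_\star$ on and is less than $200\sqrt\kappa$. There is $x_\infty\in\Xs$ such that, for every $h\ge0$, all points $u_k,y_k,z_k$ of epoch $j_\star+h$ lie within $18s_02^{-h}$ of $x_\infty$.
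\end{corollary}

\begin{remark}[Polytopes]
On a polytope, \citet{GH} implement an expanded oracle with $\rho=\sqrt d\,\mu(\X)$, where $\mu(\X)$ is their geometric constant. A call takes a vertex decomposition of the center and uses one global linear minimization. Every center in Algorithm~\ref{alg:main} is an explicit convex combination of $x_0$ and earlier answers. Started at a vertex, the algorithm thus needs $O(d\mu(\X)^2\sqrt\kappa\log(1/\varepsilon))$ global linear minimizations, where their bound has $\kappa$ in place of $\sqrt\kappa$. We claim no optimality in this richer oracle model.
\end{remark}

\subsection{Local progress and acceleration}
\begin{lemma}[The radius bounds the projection error]\label{lem:track}
Let $z\in\X$, $t>0$, $\phi=\frac12\|\cdot-w\|^2$ and $p=\Proj_\X(w)$. Then $\alg{Track}(w,z,t)$ terminates with a pair $(z',t')$ satisfying $z'\in\X$, $t'\ge t$, and
\begin{equation}\label{eq:trackbound}
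 \phi(z)-\phi(z')=\frac{t'^2-t^2}{2},\qquad \frac12\|z'-p\|^2\le\phi(z')-\phi(p)\le\frac{t'^2}{16}.
\end{equation}
It makes at most $m+2\log_2(t'/t)$ oracle calls.
\end{lemma}
The logarithms in this count telescope over the whole run. The next lemma shows that only the starting radius of an epoch appears as an error term.

\begin{lemma}[Epoch inequality]\label{lem:epoch}
In $\alg{Epoch}(x,\tau,N)$ with $x\in\X$ and $\tau>0$, the points $y_k$ and $u_k$ are convex combinations of the feasible points $z_0,\dots,z_k$. Let $p_k=\Proj_\X(w_k)$. For all $1\le k\le N$ and $\xi\in\X$,
\begin{equation}\label{eq:key}
 A_k\bigl(f(u_k)-f(\xi)\bigr)+4L\|\xi-p_k\|^2+\tfrac72Lr_k^2
 \le f(x)-f(\xi)+4L\|\xi-x\|^2+L\tau^2.
\end{equation}
\end{lemma}

\subsection{Radius and restart control}
\begin{lemma}[Reach]\label{lem:reach}
With $\nu=\sqrt\kappa/N$, the output \eqref{eq:return} of an epoch satisfies
\begin{equation}\label{eq:reach}
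 S\le3s(x)+\tau,\qquad s(x')\le(32\nu^2+8\nu)S,\qquad \tau'\le S/4.
\end{equation}
\end{lemma}
For $N\ge100\sqrt\kappa$, these inequalities force the next reach to be at most $S/2$. Shorter epochs do little harm, as the last lemma shows.

\begin{lemma}[Invariant and initialization]\label{lem:invariant}
If $x_0$ is optimal, the first call gives $G=0$. Otherwise initialization ends after $1+\log_2(t_0/\tau_0)$ calls with $\tau_0\ge\min\{t_0,s_0\}/(4\rho\kappa)$, and for every $j\ge0$,
\begin{equation}\label{eq:invariant}
 s_j\le\sqrt2\,s_0,\qquad\tau_j\le\sqrt2\,s_0,\qquad S_j\le6s_0.
\end{equation}
\end{lemma}

\section{The role of oracle accuracy}\label{sec:lower}
Algorithm~\ref{alg:main} spends order $\rho^2$ calls on every gradient. We now show that no way of sharing this work between iterations improves the order of the total. Proofs are in Appendix~\ref{app:lower}.

\subsection{A matching lower bound}
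In this section an algorithm is given $f$, $f_\star$, $\rho$ and the feasible point $x_0=0$. It learns about $\X$ only through local queries. Its queries and output are arbitrary measurable functions of earlier answers and a random seed. Define
\begin{equation}\label{eq:MQ}
 M=\left(\rho+\sqrt{\rho^2-1}\right)^2,\qquad Q=M\sqrt\kappa,\qquad q=\frac{Q-1}{Q+1}.
\end{equation}
Then $Q\ge M\ge\rho^2$ and $(M+1)^2/(4M)=\rho^2$.

\begin{theorem}[Randomized lower bound]\label{thm:lower}
Let $\rho\ge1$, $L\ge\alpha>0$, and let $T\ge1$ be an integer. In dimension $d=84(T+1)^3$ there is a quadratic $f$ with $\alpha I\preceq\nabla^2f\preceq LI$ and the following property. For every randomized algorithm making at most $T$ calls, there are a linear subspace $\X$ with $\Delta_0>0$ and a $\rho$-expanded oracle for $\X$ such that, with probability at least $9/10$, the output $\widehat x$ is infeasible or satisfies
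\begin{equation}\label{eq:lower}
 f(\widehat x)-f_\star\ge\tfrac12q^{2T}\Delta_0.
\end{equation}
\end{theorem}

\begin{corollary}[Optimal complexity]\label{cor:tight}
Let $\rho^2\sqrt\kappa\ge2$ and fix a ratio $\varepsilon/\Delta_0\le1/4$. Suppose that an algorithm with a budget of $T\ge1$ calls returns, on every instance, a feasible point of error at most $\varepsilon$ with probability greater than $1/10$. Then
\[
 T\ge\frac{\rho^2\sqrt\kappa}{16}\log\frac{\Delta_0}{\varepsilon}.
\]
\end{corollary}
In this model $s_0$ is known, and the choice $t_0=s_0$ removes the last term of \eqref{eq:calls}. The two bounds then agree up to an absolute constant, jointly in $\rho$, $\kappa$ and $\varepsilon$. They also agree for every $t_0$ with $|\log_2(t_0/s_0)|\le\rho^2\sqrt\kappa$.

\subsection{The hard instance}\label{sec:chain}
Let $n=2T+2$. Divide the coordinates of $\R^n$ into \emph{cells} $0,\dots,T+1$, and define a linear map $\Phi$ of $c=(c_0,\dots,c_T)$ by
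\begin{equation}\label{eq:chain}
 \Phi(c)=\Bigl(\underbrace{\sqrt{2M}\,c_0}_{\text{cell }0};\ \dots;\
 \underbrace{c_{i-1}+c_i,\ \ M(c_{i-1}-c_i)}_{\text{cell }i,\ 1\le i\le T};\ \dots;\
 \underbrace{\sqrt{2Q}\,c_T}_{\text{cell }T+1}\Bigr).
\end{equation}
This map is injective. Let $V$ be its range, and let $E_j$ consist of the vectors supported on cells $0,\dots,j$. The second coordinates of cells $1,\dots,T$ are \emph{stiff}, and all other coordinates are \emph{soft}. Let $W$ be diagonal with entries $L$ on stiff coordinates and $\alpha$ on soft ones. Let $b\in E_0$ have the entry $\alpha/\sqrt{2M}$, and put
\[
 \bar f(x)=\tfrac12x^\top Wx-\inner bx,\qquad \bar f_\star=\min_V\bar f.
\]

\begin{lemma}[Truncation]\label{lem:cut}
For $0\le j<T$ and $x=\Phi(c)$, let $\cut_j(x)=\Phi(c_0,\dots,c_j,0,\dots,0)$. This vector lies in $V\cap E_{j+1}$, agrees with $x$ on cells $0,\dots,j$, and has norm at most $\rho\|x\|$.
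\end{lemma}
For a linear objective in $E_j$, an expanded oracle may therefore truncate the exact displacement and reveal only one new cell. Under $\bar f$, however, the chain decays at the much slower rate $q$.

\begin{lemma}[Error before the last cell]\label{lem:gap}
We have $\bar f_\star<0$, and $\bar f(x)-\bar f_\star\ge q^{2T}|\bar f_\star|$ for every $x\in V\cap E_T$.
\end{lemma}
The proof of Theorem~\ref{thm:lower} hides this chain among many copies by a random rotation that leaves the objective unchanged.

\section{Conclusion}
Under quadratic growth, local linear minimization of accuracy $\rho$ has dimension-free complexity $\Theta(\rho^2\sqrt\kappa\log(\Delta_0/\varepsilon))$. The growth constant and function values are not needed to attain it, and the gradient bound does not depend on $\rho$. The method does require $L$ and $\rho$. We have not treated additive oracle errors or low dimensions, and the call counts alone imply nothing about running time.

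\appendix
\section{Proofs}\label{app:upper}

\subsection{Following a projection}
\begin{proof}[Proof of Lemma~\ref{lem:track}]
Within this proof, $(z,t)$ denotes the current pair and $(z_{\rm in},t_{\rm in})$ the input. Each new point lies on $[z,v]$ and is feasible. Since $\|v-z\|\le t$,
\[
 \phi(z)-\phi(z+\eta(v-z))\ge\eta G-\tfrac12\eta^2t^2\qquad(0\le\eta\le1).
\]
A short step thus decreases $\phi$ by at least $G^2/(2t^2)$, and a full step by more than $t^2/2$. By \eqref{eq:track}, the radius never decreases, and a full step more than doubles $t^2$. The quantity $t^2+2\phi(z)$ is constant, so $t$ is bounded. Hence the routine terminates, makes at most $2\log_2(t'/t_{\rm in})$ full steps, and satisfies the identity in \eqref{eq:trackbound}.

The optimality condition for $p$ gives $\phi(\xi)-\phi(p)\ge\frac12\|\xi-p\|^2$ for all $\xi\in\X$. It remains to bound $\delta'=\phi(z')-\phi(p)$, and we may assume $\delta'>0$. Write $\delta=\phi(z)-\phi(p)$, let $\delta_{\rm in}$ be its initial value, and set $\lambda=\max\{\delta_{\rm in},2t'^2\}$.

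Consider a short step and put $R=\|z-p\|>0$. Expanding $\phi(p)$ around $z$ gives $\inner{z-w}{z-p}=\delta+R^2/2$. Apply \eqref{eq:scaling} with $y=p$. If $R\le t$, then $\rho G\ge\delta$. If $R>t$, then $\rho G\ge t(\delta/R+R/2)\ge t\sqrt{2\delta}$. In both cases the next value $\delta^+$ satisfies
\[
 \delta-\delta^+\ge\frac{G^2}{2t^2}\ge\frac1{\rho^2}\min\left\{\frac{\delta^2}{2t^2},\delta\right\}\ge\frac{\delta^2}{\rho^2\lambda}.
\]
Each short step therefore increases $1/\delta$ by at least $1/(\rho^2\lambda)$, and full steps do not decrease it. After $m$ short steps, $\delta'\le\lambda/32$.

If $\delta_{\rm in}>2t'^2$, this would give $\delta_{\rm in}-\delta'\ge\frac{31}{32}\delta_{\rm in}>t'^2/2$, contradicting the identity in \eqref{eq:trackbound}. So $\lambda=2t'^2$ and $\delta'\le t'^2/16$.
\end{proof}

\subsection{The epoch inequality}
\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
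We have $y_1=x$, $u_1=z_1$, and $A_ku_k=A_{k-1}u_{k-1}-kz_{k-1}+2kz_k$. Induction gives
\[
 A_ku_k=\sum_{i=1}^{k-1}(i-1)z_i+2kz_k\qquad(k\ge1).
\]
The coefficients are nonnegative and sum to $A_k$. Since also $A_k=A_{k-1}+k$, both $u_k$ and $y_k$ are convex combinations as claimed. With Lemma~\ref{lem:track}, this shows inductively that all these points are feasible.

Let $g_k=\nabla f(y_k)$ and $\ell_k(\xi)=f(y_k)+\inner{g_k}{\xi-y_k}$. Define
\[
 \Psi_k(\xi)=f(x)+\sum_{i=1}^ki\,\ell_i(\xi)+4L\|\xi-x\|^2,\qquad
 \phi_k(\xi)=\tfrac12\|\xi-w_k\|^2.
\]
The functions $\Psi_k$ and $8L\phi_k$ have the same gradient, so they differ by a constant. Put $d_k=z_k-z_{k-1}$ and
\[
 \delta_k=\phi_k(z_k)-\phi_k(p_k),\quad
 B_k=\phi_k(z_{k-1})-\phi_k(z_k),\quad
 C_k=\phi_{k-1}(z_k)-\phi_{k-1}(z_{k-1}).
\]
Then $\delta_0=0$. For $k\ge1$, Lemma~\ref{lem:track} gives
\begin{equation}\label{eq:Bk}
 8B_k=4r_k^2-r_{k-1}^2,\qquad \delta_k\le r_k^2/16.
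\end{equation}
From $k\ell_k=\Psi_k-\Psi_{k-1}$ we get
\begin{equation}\label{eq:split}
 k\inner{g_k}{d_k}=-8L(B_k+C_k).
\end{equation}
The optimality condition for $p_{k-1}$, applied at $z_k$ and at $z_{k-1}$, gives
\begin{equation}\label{eq:move}
 \|d_k\|^2\le2\|z_k-p_{k-1}\|^2+2\|z_{k-1}-p_{k-1}\|^2\le4(C_k+\delta_{k-1})+4\delta_{k-1}.
\end{equation}
Apply \eqref{eq:smooth} at $y_k$ and use $A_k\ge k^2/2$. After substituting \eqref{eq:split} and \eqref{eq:move}, the terms in $C_k$ cancel:
\begin{equation}\label{eq:upperstep}
 A_kf(u_k)\le A_kf(y_k)+2k\inner{g_k}{d_k}+4L\|d_k\|^2
 \le A_kf(y_k)-16LB_k+32L\delta_{k-1}.
\end{equation}

Let $H_k=\Psi_k(z_k)-A_kf(u_k)$, so that $H_0=0$. Convexity gives $f(u_{k-1})\ge\ell_k(u_{k-1})$. By the definition of $y_k$,
\[
 \Psi_k(z_k)=H_{k-1}+A_{k-1}f(u_{k-1})+k\ell_k(z_{k-1})-8LB_k
 \ge H_{k-1}+A_kf(y_k)-8LB_k.
\]
Subtracting \eqref{eq:upperstep} yields
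\[
 H_k\ge H_{k-1}+8LB_k-32L\delta_{k-1}.
\]
By \eqref{eq:Bk}, $H_1\ge4Lr_1^2-L\tau^2$, and $H_k\ge H_{k-1}+4Lr_k^2-3Lr_{k-1}^2$ for $k\ge2$. Hence $H_k\ge4Lr_k^2-L\tau^2$ for all $k\ge1$. For $\xi\in\X$ it follows that
\[
 \Psi_k(\xi)\ge\Psi_k(z_k)-8L\delta_k+4L\|\xi-p_k\|^2
 \ge A_kf(u_k)+\tfrac72Lr_k^2-L\tau^2+4L\|\xi-p_k\|^2.
\]
Convexity also gives $\Psi_k(\xi)\le f(x)+(A_k-1)f(\xi)+4L\|\xi-x\|^2$. Together these prove \eqref{eq:key}.
\end{proof}

\subsection{Bounds on the reach}
\begin{proof}[Proof of Lemma~\ref{lem:reach}]
The third inequality holds because $r_N\le S$. For the other two we use $\|z_k-p_k\|\le r_k/\sqrt8$, which follows from \eqref{eq:trackbound}.

Let $s=s(x)$ and let $\xi$ be the solution nearest to $x$. Then $\|\xi-x\|\le s$ and $f(x)-f(\xi)\le Ls^2/2$. For $k\ge1$, \eqref{eq:key} gives
\[
 4\|\xi-p_k\|^2+\tfrac72r_k^2\le\tfrac92s^2+\tau^2.
\]
Since $1+1/\sqrt8\le\sqrt2$, the triangle and Cauchy--Schwarz inequalities give
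\[
 \|z_k-x\|+r_k\le s+\|\xi-p_k\|+\sqrt2\,r_k
 \le s+\sqrt{\left(\tfrac14+\tfrac47\right)\left(\tfrac92s^2+\tau^2\right)}\le3s+\tau.
\]
For $k=0$ the left side equals $\tau$. This proves the first inequality.

Next let $s'=s(x')$ and let $\xi$ be the solution nearest to $x'=u_N$. The definition of $S$ gives $\|p_N-x\|\le S$. Since $x'$ is a convex combination of the $z_k$, also $\|x'-x\|\le S$. Therefore
\begin{equation}\label{eq:cross}
 \|\xi-x\|^2-\|\xi-p_N\|^2
 =2\inner{\xi-x'}{p_N-x}+\|x'-x\|^2-\|x'-p_N\|^2\le2s'S+S^2.
\end{equation}
In the notation of the previous proof, convexity at $y_1=x$ and \eqref{eq:Bk} give
\begin{equation}\label{eq:first}
\begin{aligned}
 f(x)-f(x')\le\inner{g_1}{x-x'}&=\Psi_1(x)-\Psi_1(x')+4L\|x'-x\|^2\\
 &\le8L(B_1+\delta_1)+4LS^2\le\tfrac{17}2LS^2-L\tau^2.
\end{aligned}
\end{equation}
Insert \eqref{eq:cross} and \eqref{eq:first} into \eqref{eq:key} with $k=N$. The result is
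\[
 (A_N-1)\Delta(x')\le8Ls'S+\tfrac{25}2LS^2.
\]
The left side is at least $N^2\alpha s'^2/4$. Thus $s'^2\le\nu^2(32s'S+50S^2)$, which implies $s'\le(32\nu^2+\sqrt{50}\,\nu)S$.
\end{proof}

\subsection{The invariant and initialization}
\begin{proof}[Proof of Lemma~\ref{lem:invariant}]
At an optimal $x_0$, first-order optimality gives $G\le0$, so $G=0$. Otherwise, \eqref{eq:scaling} at a nearest solution and convexity give
\[
 \rho G\ge\min\{1,\tau/s_0\}\Delta_0>0.
\]
If $\tau\le s_0/(2\rho\kappa)$, then $G\ge\tau\alpha s_0/(2\rho)\ge L\tau^2$ and $\tau$ is accepted. Hence $\tau_0=t_0$ or $\tau_0>s_0/(4\rho\kappa)$. One call is made per trial radius. For the accepted answer $v$, smoothness gives
\[
 \Delta_0\ge f(x_0)-f(v)\ge G-\tfrac L2\tau_0^2\ge\tfrac L2\tau_0^2.
\]
In particular, $\tau_0\le s_0$.

In epoch $j$, take $\xi=x_j$ and $k=N_j$ in \eqref{eq:key}. This gives $A_{N_j}(\Delta_{j+1}-\Delta_j)+L\tau_{j+1}^2\le L\tau_j^2$. Since $N_j$ is nondecreasing, the sequence $\Delta_j+L\tau_j^2/A_{N_j}$ is nonincreasing. Its first term is $\Delta_0+L\tau_0^2/2\le2\Delta_0$, so $s_j\le\sqrt2\,s_0$. By \eqref{eq:reach}, $\tau_{j+1}\le(3s_j+\tau_j)/4$, and induction gives $\tau_j\le\sqrt2\,s_0$. Finally, $S_j\le3s_j+\tau_j\le4\sqrt2\,s_0\le6s_0$.
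\end{proof}

\subsection{Total call count and point convergence}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:invariant} covers an optimal start. Otherwise let $\Lambda=\log_2(\Delta_0/\varepsilon)$, and let $\bar N<200\sqrt\kappa$ be the least power of two with $\bar N\ge100\sqrt\kappa$. Call a maximal run of epochs of equal length a \emph{stage}.

If $N_j=2^{-i}\bar N$ with $i\ge0$, then $\nu\le2^i/100$. Since $32/100^2+8/100<1/12$, Lemma~\ref{lem:reach} gives
\begin{equation}\label{eq:stage}
 s_{j+1}\le\frac{4^i}{12}S_j.
\end{equation}
For $i=0$ we obtain $S_{j+1}\le3s_{j+1}+\tau_{j+1}\le S_j/2$. A stage of epoch length $\bar N$ therefore never ends, and $N_j\le\bar N$ for all $j$.

\emph{Gradients.} Consider the stage of epoch length $2^{-i}\bar N$, and suppose that its $h$-th epoch is not its last. Its epochs $2,\dots,h$ have all passed the halving test, so the reach of the $h$-th is at most $6s_02^{1-h}$. By \eqref{eq:stage}, its output $x'$ satisfies $s(x')\le2^{2i-h}s_0$. If $\Delta(x')>\varepsilon$, this forces $h<2i+\Lambda/2$. Thus the stage contains at most $1+2i+\Lambda/2$ epochs, up to and including the first epoch of the run that reaches the target. There are finitely many stages, so the target is reached. The total length of the epochs up to that point is at most
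\[
 \sum_{i\ge0}2^{-i}\bar N\left(1+2i+\frac\Lambda2\right)=\bar N(\Lambda+6)\le J(\varepsilon).
\]
Each iteration of an epoch evaluates one gradient.

\emph{Local calls.} By Lemma~\ref{lem:track}, iteration $k$ of an epoch makes at most $m+2+2\log_2(r_k/r_{k-1})$ calls. In epoch $j$ we have $r_0=\tau_j$ and $r_{N_j}=4\tau_{j+1}$. The epoch therefore makes at most
\[
 N_j(m+2)+4+2\log_2\frac{\tau_{j+1}}{\tau_j}\le39\rho^2N_j+2\log_2\frac{\tau_{j+1}}{\tau_j}
\]
calls. Sum over the epochs, use $\tau_j\le\sqrt2\,s_0$, and add initialization. The total is at most
\[
 39\rho^2J(\varepsilon)+2+2\log_2\frac{s_0}{\tau_0}+\log_2\frac{t_0}{\tau_0}
 \le39\rho^2J(\varepsilon)+2+3\log_2(4\rho\kappa)+2\left|\log_2\frac{t_0}{s_0}\right|,
\]
by the lower bound on $\tau_0$. Finally, $2+3\log_2(4\rho\kappa)\le17\rho\sqrt\kappa\le\rho^2J(\varepsilon)$, which gives \eqref{eq:calls}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:points}]
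Let $j_\star$ be the first epoch of the last stage. Then $S_{j+1}\le S_j/2$ for $j\ge j_\star$, so $S_{j_\star+h}\le6s_02^{-h}$. All points $u_k,y_k,z_k$ of epoch $j$, including $x_{j+1}$, lie within $S_j$ of $x_j$. Hence $x_j$ converges to some $x_\infty$, and for $j\ge j_\star$ these points lie within $S_j+\sum_{i\ge j}S_i\le3S_j$ of it. By \eqref{eq:stage}, $\dist(x_j,\Xs)\le s_j\to0$, so $x_\infty\in\Xs$.
\end{proof}

\section{The lower bound}\label{app:lower}

\subsection{Properties of the chain}
Both lemmas use the following identity, valid for real $a,a',P$:
\begin{equation}\label{eq:identity}
 (a+a')^2+P^2(a-a')^2=\bigl((P+1)a'-(P-1)a\bigr)^2+2P(a^2-a'^2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
The support and agreement claims follow from \eqref{eq:chain}. The left side of \eqref{eq:identity} is symmetric in $a$ and $a'$. Taking $P=M$ thus shows that cell $i\in\{1,\dots,T\}$ of $x$ has squared norm at least $2M|c_{i-1}^2-c_i^2|$.

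Let $\Sigma_1$ be the squared norm of cells $0,\dots,j$ of $x$, and $\Sigma_2$ that of the remaining cells. Telescoping and $Q\ge M$ give
\[
 \Sigma_1\ge2Mc_0^2+2M(c_j^2-c_0^2)=2Mc_j^2,\qquad
 \Sigma_2\ge2M(c_j^2-c_T^2)+2Qc_T^2\ge2Mc_j^2.
\]
In particular, $\|x\|^2\ge4Mc_j^2$. Cell $j+1$ of $\cut_j(x)$ is $(c_j,Mc_j)$, so
\[
 \|\cut_j(x)\|^2=\Sigma_1+(1+M^2)c_j^2\le\|x\|^2+(M-1)^2c_j^2
 \le\frac{(M+1)^2}{4M}\|x\|^2=\rho^2\|x\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Since $LM^2=\alpha Q^2$, summing \eqref{eq:identity} with $P=Q$ over cells $1,\dots,T$ gives
\begin{equation}\label{eq:energy}
 \frac{\bar f(\Phi(c))}{\alpha}=(M+Q)c_0^2-c_0+\frac{(Q+1)^2}{2}\sum_{i=1}^T(c_i-qc_{i-1})^2.
\end{equation}
The sum vanishes for $c_i=q^ic_0$, so $\bar f_\star=-\alpha/(4(M+Q))$.

Let $\sigma=q^{2T}$. If $\Phi(c)\in E_T$, then $c_T=0$, and hence $\sum_{i=1}^Tq^{T-i}(c_i-qc_{i-1})=-q^Tc_0$. By Cauchy--Schwarz,
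\[
 \sum_{i=1}^T(c_i-qc_{i-1})^2\ge\frac{(1-q^2)\sigma}{1-\sigma}c_0^2.
\]
Also $(Q+1)^2(1-q^2)/2=2Q\ge M+Q$. Substitution in \eqref{eq:energy} yields
\[
 \frac{\bar f(\Phi(c))}\alpha\ge\frac{M+Q}{1-\sigma}c_0^2-c_0\ge-\frac{1-\sigma}{4(M+Q)}.
\]
This says $\bar f(\Phi(c))\ge(1-\sigma)\bar f_\star$, as required.
\end{proof}

\subsection{Hiding the chain}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $P_F$ for the orthogonal projector onto a subspace $F$.

\emph{The instance.} Let $D=21n(T+1)$, so that $nD=d$. Identify $\R^d$ with $\R^{n\times D}$ under the Frobenius inner product. Fix a unit vector $e\in\R^D$ and define
\[
 f(Z)=\tfrac12\|W^{1/2}Z\|^2-b^\top Ze,\qquad
 \mathcal V=\{Z:\text{every column of $Z$ lies in }V\}.
\]
The Hessian of $f$ has eigenvalues $\alpha$ and $L$. Let $\bar x$ minimize $\bar f$ on $V$. Since $\inner bx=\inner{W\bar x}{x}$ for $x\in V$,
\begin{equation}\label{eq:square}
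 \bar f(x)-\bar f_\star=\tfrac12\|W^{1/2}(x-\bar x)\|^2\ \ (x\in V),\qquad
 f(Z)-\bar f_\star=\tfrac12\|W^{1/2}(Z-\bar xe^\top)\|^2\ \ (Z\in\mathcal V).
\end{equation}
Call a matrix soft or stiff if it is supported on soft or stiff rows. Let $\mathcal G$ be the compact group of orthogonal maps of $\R^{n\times D}$ that preserve both of these subspaces and fix $be^\top$. Then $f\circ U=f$ for $U\in\mathcal G$. Draw $U$ uniformly from $\mathcal G$ and set $\X=U\mathcal V$. The values $f_\star=\bar f_\star$ and $\Delta_0=|\bar f_\star|$ do not depend on $U$.

\emph{The revealed subspaces.} We may assume that the algorithm makes exactly $T$ calls. Denote their linear objectives by $g_0,\dots,g_{T-1}$, and put $g_T=\widehat x$. For a subspace $F\subseteq\R^D$, let $\K(F,j)$ be the space of matrices whose rows in cells $0,\dots,j$ lie in $F+\R e$ and whose other rows lie in $F$. Let $a_F$ be the unit vector in the direction of $P_{F^\perp}e$, or zero if $e\in F$. Then
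\begin{equation}\label{eq:decompose}
 Z=ZP_F+(Za_F)a_F^\top\quad\text{and}\quad Za_F\in E_j\qquad\text{for }Z\in\K(F,j).
\end{equation}
Starting from $F_0=\{0\}$, define for $j=0,\dots,T$
\[
 \K_j=\K(F_j,j),\qquad Y_j=P_{\K_j^\perp}U^{-1}g_j,\qquad F_{j+1}=F_j+\operatorname{rowspace}(Y_j).
\]
By construction, $\dim F_j\le nj$ and
\begin{equation}\label{eq:absorbed}
 U^{-1}g_j\in\K(F_{j+1},j).
\end{equation}

\emph{The oracle.} To answer $(g_j,x,t)$ for $j<T$, write $F=F_{j+1}$ and $Z=U^{-1}g_j$. Let $\Pi=P_VZ$, the projection of $Z$ onto $\mathcal V$. For $x\in\X$, the maximum in \eqref{eq:local} equals $t\|\Pi\|$. By \eqref{eq:decompose} and \eqref{eq:absorbed}, $\Pi$ is the orthogonal sum of $\Pi P_F$ and $(\Pi a_F)a_F^\top$. Put
\[
 \Xi=\Pi P_F+\cut_j(\Pi a_F)\,a_F^\top.
\]
Lemma~\ref{lem:cut} gives $\Xi\in\mathcal V\cap\K_{j+1}$ and $\|\Xi\|\le\rho\|\Pi\|$. Since $Za_F\in E_j$ and truncation leaves cells $0,\dots,j$ unchanged, $\inner Z\Xi=\inner Z\Pi=\|\Pi\|^2$. Therefore
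\[
 v=x-t\,U\Xi/\|\Pi\|\qquad(v=x\text{ if }\Pi=0)
\]
is a valid $\rho$-expanded answer. An inadmissible query with $x\notin\X$ is answered by the same formula. The oracle is a deterministic function of $U$ and the queries so far.

\emph{The conditional law of $U$.} Fix the seed of the algorithm. We expose $U$ in rounds. Before round $j$, the restriction of $U$ to $\K_j$ and the first $j$ answers are known, and so $g_j$ is determined. For $j=0$ this is no information, because $\K_0=\R be^\top$. In round $j<T$, first expose $U^{-1}g_j$. This determines $F_{j+1}$, $\Pi$ and $\Xi$. Then expose $U$ on the now determined subspace $\K_{j+1}$. This determines the answer, since $\Xi\in\K_{j+1}$.

Each exposure reveals images or preimages of vectors fixed by the earlier data. Such conditioning takes the uniform law on a coset of a compact group to the uniform law on the sub-coset with the revealed values. Moreover, $\K_{j+1}$ contains $\K_j$ and $U^{-1}g_j$. By induction, before each round $j\le T$, the map $U$ is uniform among the elements of $\mathcal G$ with the exposed restriction to $\K_j$.

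The space $\K_j^\perp$ is the orthogonal sum of its soft and stiff parts. By the preceding paragraph, the conditional law of $Y_j$ is invariant under separate orthogonal maps of these two parts. Thus $Y_j$ is distributed as a standard Gaussian element $\Gamma$ of $\K_j^\perp$ with each of its two parts multiplied by a scalar. Under this coupling, $\operatorname{rowspace}(Y_j)\subseteq\operatorname{rowspace}(\Gamma)$.

\emph{Little of $e$ is revealed.} The rows of $\Gamma$ are independent. Those in cells $0,\dots,j$ are standard Gaussian in $(F_j+\R e)^\perp$, and the others are standard Gaussian in $F_j^\perp$. Let $F'$ be the span of $F_j$ and the rows of the first kind. These rows are orthogonal to $F_j$ and to $e$, so $P_{F'}e=P_{F_j}e$. Given $F'$, the projections of the other rows onto $F'^\perp$ span a rotation-invariant random subspace $F''$ of $F'^\perp$, of dimension at most $n$. We have $F_{j+1}\subseteq F'\oplus F''$ and $\dim F'^\perp\ge D-n(T+1)=20n(T+1)$. Hence
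\[
 \mathbb E\|P_{F_{j+1}}e\|^2\le\mathbb E\|P_{F_j}e\|^2+\mathbb E\|P_{F''}e\|^2
 \le\mathbb E\|P_{F_j}e\|^2+\frac1{20(T+1)}.
\]
Summing over $j=0,\dots,T$ gives $\mathbb E\|P_{F_{T+1}}e\|^2\le1/20$. By Markov's inequality, the event
\begin{equation}\label{eq:event}
 \theta^2:=\|P_{F_{T+1}^\perp}e\|^2\ge\tfrac12
\end{equation}
has probability at least $9/10$ over $U$, for every seed. By Fubini's theorem, there is a fixed $U$ for which it has probability at least $9/10$ over the seed.

\emph{The error.} Suppose that \eqref{eq:event} holds and $\widehat x\in\X$. Let $Z=U^{-1}\widehat x\in\mathcal V$ and $a=a_{F_{T+1}}$, so that $\|a\|=1$ and $e^\top a=\theta>0$. By \eqref{eq:decompose} and \eqref{eq:absorbed}, $Za\in V\cap E_T$. Now \eqref{eq:square} and Lemma~\ref{lem:gap} give
\[
 f(\widehat x)-f_\star\ge\tfrac12\|W^{1/2}(Za-\theta\bar x)\|^2
 =\theta^2\bigl(\bar f(Za/\theta)-\bar f_\star\bigr)\ge\tfrac12q^{2T}\Delta_0.\qedhere
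\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
By Theorem~\ref{thm:lower}, success with probability greater than $1/10$ requires $\frac12q^{2T}\le\varepsilon/\Delta_0$. Since $Q\ge\rho^2\sqrt\kappa\ge2$, we have $\log(1/q)\le2/(Q-1)\le4/Q$. Since $\Delta_0/\varepsilon\ge4$, it follows that
\[
 T\ge\frac Q8\log\frac{\Delta_0}{2\varepsilon}\ge\frac{\rho^2\sqrt\kappa}{16}\log\frac{\Delta_0}{\varepsilon}.\qedhere
\]
\end{proof}

\section{Frequently used notation}
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & Reference\\
\midrule
$L,\ \alpha,\ \kappa$ & Smoothness constant, growth constant, and their ratio & Assumption~\ref{ass:f}\\
$\rho,\ m$ & Oracle accuracy and number of short steps in \alg{Track} & Section~\ref{sec:algorithm}\\
$x_j,\ \tau_j,\ N_j,\ S_j$ & Start, starting radius, length, and reach of epoch $j$ & Algorithm~\ref{alg:main}\\
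$y_k,\ u_k$ & Gradient point and averaged iterate within an epoch & \eqref{eq:epoch}\\
$w_k,\ z_k,\ r_k$ & Projection target, approximate projection, and radius & \eqref{eq:epoch}\\
$\Delta_j,\ s_j$ & Objective error and bound on the distance to $\Xs$ & Section~\ref{sec:convergence}\\
$M,\ Q,\ q$ & Parameters of the hard chain & \eqref{eq:MQ}\\
$V,\ E_j$ & Chain subspace and span of cells $0,\dots,j$ & Section~\ref{sec:chain}\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
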